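# Gauss–Newton Systems of a Discrete Optimal Transport Problem Can Encode General Sparse Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benzi, Haber and Taralli precondition the Gauss–Newton systems of an implicit Lax–Friedrichs discretization of optimal transport by means of a sparse Schur complement, and leave open the construction of a scalable solver for it. We show that, if the solver must work at every iterate, this task is as hard as solving arbitrary stencil systems on a three-dimensional grid. Any stencil system with bounded entries and inverse of norm at most $\kappa$ reduces to the Schur complement on a grid that is only logarithmically larger. The iterate has Courant numbers at most 3 and a two-valued density, whose contrast is $O(\kappa^2\log^3 2\kappa)$ for a balanced perturbation parameter. A second construction, with constant density and large velocities, encodes general sparse systems in the saddle point matrix itself. Hence a solver of cost $O(N^\theta)$, $\theta<4/3$, for all polynomially conditioned instances of either matrix on $N$ grid points would solve polynomially conditioned sparse systems in subquadratic time. Our iterates are rough and need not satisfy the state equation.

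**Key words.** saddle point problems, Schur complement, preconditioning, hyperbolic PDEs, optimal transport, complexity of linear systems

**AMS subject classifications.** Primary 65F08, 65Y20. Secondary 49M15, 68Q17.

## 1. Introduction

This paper is concerned with the cost of the linear algebra in optimization problems constrained by a transport equation. The standard example is the fluid formulation of optimal transport [2]. For a version of this problem, Benzi, Haber and Taralli [3] introduced a block triangular preconditioner in which the zero diagonal entries of the Hessian are replaced by a parameter $\gamma>0$. Its only expensive step is a solve with a sparse Schur complement $S$. In their experiments the number of inner multigrid iterations roughly doubles when the mesh size is halved, which corresponds to a cost of $N^{4/3}$ on $N$ space-time grid points. They leave the design of a better solver for $S$ as an open problem. Related preconditioners have since been studied in [6, 8].

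There is a good reason to hope for nearly linear cost. As noted in [3], $S$ resembles a scalar elliptic operator with strongly varying coefficients. Standard discretizations of such operators can be solved in nearly linear time, however rough and high-contrast the scalar coefficient is [4, 12].

We show that in the worst case the resemblance is of no use. A stencil system on a three-dimensional grid, which may be nonsymmetric or indefinite, can be written into the density and velocity in such a way that solves with $S$ solve it. The Courant numbers stay below a fixed bound, and the grid grows only by logarithmic factors. When the two main terms of $S$ are balanced, a system with condition number $\kappa$ needs a density contrast of $\kappa^2$, up to logarithms. Over all polynomial contrasts, the best exponent for $S$ therefore *equals* the best exponent for polynomially conditioned stencil systems.

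We also show that avoiding $S$ does not remove the difficulty if large velocities are allowed. For both matrices, a worst-case guarantee with exponent below $4/3$ would give a subquadratic algorithm for general polynomially conditioned sparse systems. The best bounds that we know for such systems are quadratic, both in exact arithmetic [7] and, up to logarithms, in bit operations [9]. The reductions are unconditional, while the lower bound $N^{4/3-o(1)}$ is conditional on the absence of a subquadratic algorithm.

Reductions of this kind go back to Kyng and Zhang [11], who treated trusses, multicommodity flows and total variation matrices. The closest work is that of Augenstein [1], who stores the unknowns of a sparse system of size $\nu$ in localized modes of a Maxwell problem of size $\widetilde O(\nu^{3/2})$ and derives the threshold $4/3$ for Maxwell solvers. We also store unknowns in localized modes, and the exponent $3/2$ has the same origin, the embedding of networks in three dimensions [10]. Neither [1] nor [11] covers the matrices considered here. Our first reduction also gives more than the threshold, since it preserves both the size and the conditioning parameter of a stencil system up to logarithms.

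Section 2 recalls the linear systems of [3], and section 3 describes the systems to be encoded. The Schur complement is treated in section 4 and the saddle point matrix in section 5. Section 6 draws the consequences for solvers, and section 7 discusses what remains open.

## 2. Formulation of the problem

### 2.1. The linear systems

Let $n$ be even, $h=1/n$ and $N=n^3$. We use a periodic grid of $n\times n$ cells and time levels $k=1,\dots,n$, with step $h$ in space and time. (The spatial step $1/(n-1)$ of [3] only rescales the velocity and the parameters by bounded factors.) Write $z\sim w$ for cells that share an edge, and set
$$
\partial_jf(w)=f(w+e_j)-f(w-e_j),\qquad \partial=(\partial_1,\partial_2),\qquad Mf(w)=\tfrac14\sum_{z\sim w}f(z).
$$

An *iterate* is a density $u>0$ together with a velocity $m=(m_1,m_2)$. The numbers $|m_j|$ are the Courant numbers. As in the method of [3], an iterate need not satisfy the state equation. With $a=m/2$, put
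$$
C_k=I+\partial_1\operatorname{diag}(a_1^k)+\partial_2\operatorname{diag}(a_2^k),\qquad
G_k=\tfrac12\begin{pmatrix}\partial_1\operatorname{diag}(u^k)&\partial_2\operatorname{diag}(u^k)\end{pmatrix}.
$$
The implicit Lax–Friedrichs matrix $A=A(m)$ is block lower bidiagonal, with diagonal blocks $C_k$ and subdiagonal blocks $-M$. Let $G=\operatorname{diag}(G_k)$. The Gauss–Newton matrix [3, (4.15)] is
$$
\mathcal H=\begin{pmatrix}Q^\top Q&0&h^3A^\top\\0&\xi\operatorname{diag}(u,u)&h^3G^\top\\h^3A&h^3G&0\end{pmatrix}.\tag{2.1}
$$
Here $\xi=\alpha h^3$, the regularization parameter $\alpha>0$ is fixed, and $Q^\top Q$ equals $h^2I$ on the last time level and zero on the others.

Replacing these zeros by $\gamma$ and eliminating the first two blocks gives the Schur complement $S$ of [3, (5.5)]. We work with its multiple $\widehat S=\gamma h^{-6}S$. Setting $\varepsilon=\gamma/(4\xi)$, we have
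$$
\|p\|_S^2:=p^\top\widehat Sp=\|Rp\|^2+\varepsilon\sum_{k,z}u^k(z)\,|\partial p^k(z)|^2+4\alpha\varepsilon h\,\|C_n^\top p^n\|^2,\tag{2.2}
$$
where
$$
(Rp)^k=p^k-a_1^k\,\partial_1p^k-a_2^k\,\partial_2p^k-Mp^{k+1},\qquad 1\le k<n.\tag{2.3}
$$
For densities of order one, the first two terms of (2.2) are balanced when $\varepsilon$ is of order one. We allow any $\varepsilon\in[1/\Gamma,\Gamma]$, where $\Gamma\ge1$ is a parameter.

### 2.2. Solvers and an upper bound

A *solver* for a class of matrices is an algorithm that attains relative residual $10^{-1}$ for every matrix in the class and every right-hand side. This is the loosest inner tolerance used in [3]. Its cost is the number of arithmetic operations, including the set-up. By residual correction, $j$ calls give relative residual $10^{-j}$.

Norms are Euclidean unless marked otherwise. We write $\lesssim$ for inequality up to a constant factor, and $\widetilde O$ hides powers of the logarithms of the parameters.

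**Lemma 2.1.** *Suppose that $|m_j|\le3$, $1/\rho\le u\le1$ and $\varepsilon\in[1/\Gamma,\Gamma]$. Then $\|\widehat S\|$ and $\|\widehat S^{-1}\|$ are at most $(n\rho\Gamma)^{O(1)}$, and there is a solver of cost $\widetilde O(N\Gamma\sqrt\rho)$.*

*Proof.* Let $R_0$ and $\widehat S_0$ correspond to $m=0$, $u=1$ and the same $\varepsilon$. Since
$$
\|(R-R_0)p\|^2+\|(C_n^\top-I)p^n\|^2\lesssim\|\partial p\|^2,
$$
we have $\widehat S\lesssim\Gamma\widehat S_0$ and $\widehat S_0\lesssim\Gamma\rho\,\widehat S$ as quadratic forms. Back substitution and $\|M\|\le1$ give $\|p\|^2\le n^2(\|R_0p\|^2+\|p^n\|^2)$, and the norm bounds follow. A spatial FFT reduces $\widehat S_0$ to tridiagonal systems. Conjugate gradients preconditioned by $\widehat S_0$ therefore has the stated cost. □

Thus, for bounded velocities and balanced $\gamma$, hard instances must have a large contrast.

## 3. Two classes of linear systems

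Fix integers $r\ge4$ and $d\ge1$. Constants may depend on $r$, $d$ and $\alpha$. Let $K$ be a nonsingular matrix with entries in $[-1,1]$, and let $\kappa\ge1$ be a given bound on $\|K^{-1}\|$.

1. $K$ is *sparse* if each row and column has at most $d$ nonzeros.
2. $K$ is a *grid matrix of side $\ell$* if its rows are labeled by distinct points of $\{1,\dots,\ell\}^3$, its columns are labeled likewise, and an entry vanishes whenever its two labels differ by more than $r$ in some coordinate.

The two lemmas of this section are versions of classical constructions [5, 10].

**Lemma 3.1.** *Let $K$ have order $\nu$ and at most $d$ nonzeros per row and column. In $O(\nu^{3/2})$ operations one can assign distinct positions in a square array of side $O(\sqrt\nu)$ to an input for each column $j$, an output for each row $i$, and two relays $f_{ij},g_{ij}$ for each nonzero entry, so that:*

- *input $j$ and $f_{ij}$ share an array row;*
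- *$f_{ij}$ and $g_{ij}$ share an array column;*
- *$g_{ij}$ and output $i$ share an array row;*
- *inputs $2j-1$ and $2j$ are horizontal neighbors.*

*Proof.* Divide the inputs, and separately the outputs, into consecutive groups of $2\lceil\sqrt\nu\rceil$. Place each group at the start of an array row of its own. Color the nonzero entries greedily so that entries sharing an input group or an output group have different colors. This uses $O(\sqrt\nu)$ colors. Give each color a new array column, and put $f_{ij}$ and $g_{ij}$ in the column of their color and in the required rows. □

**Lemma 3.2.** *From a sparse $K$ of order $\nu$ one can construct, in $O(\nu^{3/2})$ operations, a grid matrix $K'$ of side $O(\sqrt\nu)$ such that $K^{-1}$ is a submatrix of $K'^{-1}$ and $\|K'^{-1}\|\le\kappa(2\nu)^{O(1)}$.*

*Proof.* Regard the positions in Lemma 3.1 as registers, with $x_j$ initially in input $j$ and zero elsewhere. Three phases of updates compute $Kx$: add $K_{ij}x_j$ to $f_{ij}$, add $f_{ij}$ to $g_{ij}$, and add $g_{ij}$ to output $i$. These can be scheduled in $O(\sqrt\nu)$ rounds, with the updates of each round on distinct parallel lines.

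Introduce an unknown for the content of each register after round $t\ge0$, at height $2t+1$. For each update of round $t$, introduce a chain of unknowns at height $2t$ that carries the value along its line. Every unknown except the initial $x_j$ is defined by an equation involving at most two earlier unknowns within distance 2. Give this equation the label of the unknown. Just above the top layer, add $\nu$ equations that prescribe the outputs.

The result is a grid matrix. The defining equations form a unit triangular block whose Schur complement is $K$. At most one chain of dependence joins any two unknowns, so the inverse of this block has entries in $[-1,1]$. The block inversion formula gives both claims. □

## 4. The Schur complement

In (2.2), a cell of high density ties together the values of $p$ at its opposite neighbors. We use such cells to fix $p$ everywhere except on small spots of low density. The velocity makes each spot carry a mode that grows, persists and decays, and it imposes a linear equation where two spots touch.

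### 4.1. Units and links

Partition the plane into *blocks* $\{2i,2i+1\}\times\{2j,2j+1\}$. Call a block and its cells *black* if $i+j$ is even, and *white* otherwise. Along each axis, every cell has one black neighbor and one white neighbor. The whole construction will lie inside the grid, away from the periodic seam.

Let $\beta\ge2$ be an integer. *Stage* $i\ge1$ consists of the times $2\beta i\le k\le2\beta(i+1)$, and its *midtime* is $2\beta i+\beta$.

A *unit* $U$ consists of a black block $P_U$, a set of consecutive stages in which it is present, and one equation for each cell of the block:
$$
x(w)+\sum_{z\in P_U,\ z\sim w}c(w,z)\,x(z)=0,\qquad w\in P_U.\tag{4.1}
$$
Let $X_U$ be the solution space. There are two types of units.

- A *copy* has $c=-\frac12$, so that $X_U$ consists of the constants.
- An *adder* has values $x_1,x_2$ on one diagonal of the block and $x_3,x_4$ on the other, with equations
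$$
x_3=x_1+x_2,\quad x_4=x_1-x_2,\quad x_1=\tfrac12(x_3+x_4),\quad x_2=\tfrac12(x_3-x_4).
$$

The following facts are immediate for both types and either diagonal.

**(U1)** If (4.1) holds at the two cells of one diagonal, and its left-hand sides at the other two cells are equal, then $x\in X_U$.

**(U2)** An element of $X_U$ that vanishes on one diagonal is zero.

A *run* is a straight diagonal string of black blocks, each touching the next at a corner. Two consecutive units $U,U'$ of a run touch at cells $z\in P_U$ and $z'\in P_{U'}$. A *link* between them consists of coefficients $\lambda,\lambda'\in[-1,1]$ and a *link cell*, which is one of the two white cells adjacent to both $z$ and $z'$.

A *layout* is a collection of units and links with these properties in every stage:

1. The units present occupy distinct blocks, which form runs of one or nine blocks. The bounding squares of the runs, enlarged by three cells on each side, are disjoint.
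2. The seven inner units of a long run are copies present in that stage only.
3. Consecutive units of a run are joined by exactly one link, and there are no other links.

A *state* is a family $\mathbf x=(x_U)$ with $x_U\in X_U$. We write $\mathcal L\mathbf x$ for the vector of link values $\lambda x_U(z)+\lambda'x_{U'}(z')$.

**Lemma 4.1.** *Let $K$ be a grid matrix of side $\ell$. In $O(\ell^3)$ operations one can construct a layout of width $O(\ell)$ with $O(\ell)$ stages, in which every unit lasts $O(1)$ stages. It has a distinguished copy for each column of $K^\top$ and a distinguished link for each row. If $x$ denotes the values of a state on the distinguished copies, then:*

*(a) Every vector $x$ extends to a state with $\|\mathbf x\|\lesssim\|x\|$ whose distinguished link values are $K^\top x$ and whose other link values vanish.*

*(b) Every state satisfies $\|K^\top x\|\lesssim\|\mathcal L\mathbf x\|$.*

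*Proof.* Call the blocks with lower left corners $16(i+j,i-j)$ *nodes*. They form a rotated square lattice, and each corner of a node faces one neighboring node.

In one stage we can *connect* units at neighboring nodes by a run of nine blocks. The first seven links have coefficients $(1,-1)$ and the last has $(\lambda,-1)$. Together they say that the facing value of the second unit is $\lambda$ times the facing value of the first. All other nodes are at distance at least 15 from the bounding square of this run. A value can be carried along a path of nodes by creating fresh copies and making one connection per stage.

Divide the node lattice into square tiles of a fixed size, indexed by the first two coordinates of the labels. In each tile reserve $2r+1$ storage nodes and two work nodes, spaced apart from one another and from the tile boundary. The remaining nodes form connected corridors that reach every side of every reserved node.

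Process the rows of $K^\top$ in order of their third coordinate, allotting a fixed number of stages to each value of it. The unknown labeled $(i_1,i_2,i_3)$ is a copy at storage node $i_3\bmod(2r+1)$ of tile $(i_1,i_2)$. It is present while the third coordinate being processed is within $r$ of $i_3$.

To process one row, form its partial sums in fresh adders, placed alternately on the two work nodes of its tile. Each adder receives the previous partial sum and the next weighted unknown through the corridors. The initial sum zero is obtained with $\lambda=0$. Finally, connect the last sum to a dummy copy, giving the last link the coefficients $(1,0)$. This is the distinguished link.

One row takes $O(1)$ stages and uses only tiles within distance $r$. Rows with the same third coordinate whose first two coordinates agree modulo $2r+3$ are processed simultaneously, so there are $O(\ell)$ stages in all.

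Each undistinguished link defines one new coordinate of the state as a bounded multiple of an earlier value. Setting these links and the dummy copies to zero proves (a). For an arbitrary state, each entry of $K^\top x$ is a bounded combination of the $O(1)$ link values created for its row. This proves (b). □

### 4.2. The iterate

Take the layout of Lemma 4.1, and let $n$ be large enough that it fits in the grid and ends before time $n$. If the stages of $U$ cover the times from $k_-$ to $k_+$, call $U$ and its cells *live* for $k_-<k<k_+$. Define
$$
\varphi_U(k)=\min\{1,\ 2^{k-k_--\beta},\ 2^{k_+-k-\beta}\},\qquad k_-\le k\le k_+.
$$
This function equals 1 from the first to the last midtime of $U$.

For a live cell $z$ of $U$ put $\mu^k(z)=\varphi_U(k+1)/\varphi_U(k)\in\{\frac12,1,2\}$. Put $\mu^k=0$ at all other cells. Within a live block, let $c^k(w,z)$ be the coefficients in (4.1). At a link cell $w$ and the midtime $k$ of its stage, put $c^k(w,z)=\lambda$ and $c^k(w,z')=\lambda'$. All other values of $c^k$ are zero.

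A cell is *dark* at time $k$ if it has a live neighbor, and *bright* otherwise. Set $u=\eta$ at dark cells and $u=1$ at bright cells, where $0<\eta<1$. If $w$ has a live neighbor $z=w\pm e_j$, set
$$
a_j^k(w)=\mp\left(\tfrac14\mu^k(z)+c^k(w,z)\right),
$$
and otherwise set $a_j^k(w)=0$. There is no conflict, since only one neighbor along each axis is black. Moreover, $|m_j|=2|a_j|\le3$.

For a grid function $p$, define
$$
\tau^k(z)=p^{k+1}(z)-\mu^k(z)\,p^k(z).
$$
Substitution into (2.3) gives
$$
(Rp)^k(w)=p^k(w)+\sum_{z\sim w}c^k(w,z)\,p^k(z)-\frac14\sum_{z\sim w}\tau^k(z)
-\sum_{\substack{z\sim w\\ z\ \mathrm{live}}}\left(\tfrac14\mu^k(z)+c^k(w,z)\right)p^k(2w-z).\tag{4.2}
$$
The last sum involves only values at white cells.

Let $D$ consist of the rows of $R$ at the cells and midtimes of the distinguished links. To read the value of a live unit from $p$, put
$$
x_U^k(z)=p^k(z)-p^k(z+2e_2),\qquad z\in P_U.
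$$
Define $E$ by letting $E^\top p$ list, for each distinguished copy, the value $x_U^k(z)$ at its first midtime and at one fixed cell of its block.

### 4.3. Properties of the Schur complement

The first lemma shows that every vector is represented by a grid function.

**Lemma 4.2.** *For each $x$ there is a grid function $\psi$ with $E^\top\psi=x$ such that, for all $p$,*
$$
|\psi^\top\widehat Sp-x^\top KDp|\lesssim\left(2^{-\beta}+\sqrt{\varepsilon\eta\beta}\right)\|x\|\,\|p\|_S.
$$

*Proof.* Extend $x$ by Lemma 4.1(a). Put $\psi^k=\varphi_U(k)x_U$ on live blocks and $\psi=0$ elsewhere. Since $\psi$ vanishes at white cells, $E^\top\psi=x$ and the last sum in (4.2) is zero.

By (4.1), the first two terms of (4.2) add up to zero except at link cells at their midtimes, where they give the link values. The function $\tau$ vanishes except on the block of a unit at its times $k_-$ and $k_+-1$, where it is $O(2^{-\beta}\|x_U\|)$. Therefore
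$$
(R\psi)^\top Rp=x^\top KDp+O(2^{-\beta}\|x\|\,\|Rp\|).
$$

Next, $\partial\psi$ vanishes at bright cells, and $\|\partial\psi\|^2\lesssim\beta\|x\|^2$. The Cauchy–Schwarz inequality bounds the contribution of the second term of (2.2) by $O(\sqrt{\varepsilon\eta\beta}\,\|x\|\,\|p\|_S)$. The third term contributes nothing, because $\psi^n=0$. □

The main step is the converse: any grid function of small energy nearly satisfies the encoded equations. Define
$$
\mathcal E(p)^2=\|Rp\|^2+\sum_{\text{bright }(k,z)}|\partial p^k(z)|^2.
$$
This quantity does not depend on $\eta$.

**Lemma 4.3.** *Every $p$ satisfies $\|E^\top p\|\lesssim\kappa\beta\,\mathcal E(p)$.*

*Proof.* Fix a stage $J$ and one of its runs. Let $\Omega$ be the bounding square of the run, and let $\Omega_j$ be its enlargement by $j$ cells on each side. Let $\delta$ be the maximum of $|Rp|$ over $J\times\Omega_3$ and of $|\partial p|$ over the bright points of this set. We write $\approx$ for equality up to $O(\delta)$. All constants are uniform, because runs have bounded length.

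After a translation and possibly a horizontal reflection, $\Omega=\{0,\dots,s\}^2$ and the run follows the main diagonal. The band
$$
F=\{z\in\Omega:\ |z_1-z_2|\le1\}
$$
consists of the blocks of the run and the two white cells at each contact. All dark cells of $\Omega_3$ lie in $\Omega_1$ and satisfy $|z_1-z_2|\le2$.

*Step 1: cells outside the band.* If $w\in\Omega_3$ is bright, then $p^k(w+e_j)\approx p^k(w-e_j)$. The frame $\Omega_3\setminus\Omega_1$ is bright and has width two. Each of its four classes modulo 2 is therefore connected by such steps. Hence $p^k\approx\pi^k$ on the frame, for some function $\pi^k$ of period 2 in both directions.

A cell of $\Omega_1\setminus\Omega$ reaches the frame in one outward step. A cell of $\Omega\setminus F$ leaves $\Omega$ by vertical steps away from the diagonal, whose midpoints have $|z_1-z_2|\ge3$ and are bright. Thus $p^k\approx\pi^k$ on $\Omega_3\setminus F$.

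Evaluating $Rp$ at the four cells $\{-2,-1\}^2$ gives $\pi^k\approx M\pi^{k+1}$ whenever $k,k+1\in J$. Since $\partial\pi=0$, this says that $(R\pi)^k\approx0$. Subtracting $\pi$ changes neither $\partial p$ nor the readings $x_U^k$. We may therefore assume in Steps 2 and 3 that
$$
p^k\approx0\quad\text{on }\Omega_3\setminus F,\qquad k\in J.
$$

*Step 2: the edges of the band.* Let $k,k+1\in J$ and $0\le j<s$. The cell $(j+1,j-1)$ is neither live nor a link cell. At this cell (4.2) reduces to
$$
\tau^k(j,j-1)+\tau^k(j+1,j)\approx0.
$$
Since $\tau^k(0,-1)\approx0$, induction gives $\tau^k\approx0$ along the lower edge of $F$. The upper edge is treated in the same way, so
$$
\tau^k(z)\approx0\qquad\text{for }z\in\Omega_3,\ z_1\ne z_2.\tag{4.3}
$$

At a white cell $\tau^k=p^{k+1}$. Hence $p^k\approx0$ at all white cells of $\Omega_3$, except possibly at the first time of $J$.

At that time no two consecutive blocks of the run are live. A white cell of $F$ has two neighbors outside $F$, one beside each of the adjoining blocks, and such a neighbor is dark only if its block is live. One of the two is therefore bright, and a step across it leaves $F$. So $p^k\approx0$ at white cells at the first time as well.

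It follows that the last sum in (4.2) is $O(\delta)$ throughout $F$, and that $x_U^k\approx p^k|_{P_U}$.

*Step 3: units and links.* Let $U$ be a unit of the run that is live at time $k$, with $k,k+1\in J$. Let $w,w'$ be its cells on the main diagonal. By (4.2) and (4.3), $p^k$ satisfies (4.1) at $w$ and $w'$ up to $O(\delta)$. At each of the other two cells, the left-hand side of (4.1) is $\frac14(\tau^k(w)+\tau^k(w'))+O(\delta)$. Property (U1) gives
$$
\operatorname{dist}(x_U^k,X_U)\lesssim\delta.\tag{4.4}
$$

Every live time of $U$ lies, together with its successor, in a stage of $U$. Let $\delta_U$ be the sum of the numbers $\delta$ for the runs containing $U$. Then (4.4) holds at all live times with $\delta_U$ in place of $\delta$.

If $U$ is live at $k$ and $k+1$, the vector $x_U^{k+1}-\mu^kx_U^k$ is thus within $O(\delta_U)$ of $X_U$. By (4.3) it is $O(\delta_U)$ on one diagonal. Property (U2) gives
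$$
\|x_U^{k+1}-\mu^kx_U^k\|\lesssim\delta_U.\tag{4.5}
$$
This bounds $\tau^k$ on the whole block. Equation (4.2) at a link cell and its midtime now yields
$$
|\lambda x_U^k(z)+\lambda'x_{U'}^k(z')|\lesssim\delta_U+\delta_{U'}.\tag{4.6}
$$

*Step 4: summation.* Let $x_U$ be the orthogonal projection onto $X_U$ of the reading at the first midtime of $U$. From there to the last midtime there are $O(\beta)$ steps, all with $\mu=1$. By (4.4) and (4.5), $\|x_U^k-x_U\|\lesssim\beta\delta_U$ at every midtime of $U$.

Each space-time point lies in at most two of the sets $J\times\Omega_3$. Each unit lasts $O(1)$ stages, and each run has at most nine units. Hence $\sum_U\delta_U^2\lesssim\mathcal E(p)^2$. By (4.6), the state $\mathbf x=(x_U)$ satisfies
$$
\|\mathcal L\mathbf x\|+\|E^\top p-x\|\lesssim\beta\,\mathcal E(p).
$$
Lemma 4.1(b) gives $\|x\|\le\kappa\|K^\top x\|\lesssim\kappa\beta\,\mathcal E(p)$, which completes the proof. □

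**Theorem 4.4.** *Let $K$ be a grid matrix of side $\ell$ with $\|K^{-1}\|\le\kappa$, and let $\Gamma\ge1$. There are $\beta=O(\log 2\kappa\Gamma)$ and $n_0=O(\ell\beta)$ with the following property. For every even $n\ge n_0$ one can compute, in $\widetilde O(N)$ operations, an iterate and matrices $D,E$ with $O(1)$ bounded entries per row and column such that:*

1. *$|m_j|\le3$, and $A(m)$ is nonsingular;*
2. *$u$ takes only the values $1$ and $\eta$, where $1<1/\eta=O(\Gamma\kappa^2\beta^3)$;*
3. *for every $\varepsilon\in[1/\Gamma,\Gamma]$,*
$$
\|I-KD\widehat S^{-1}E\|\le\tfrac12.\tag{4.7}
$$

*Proof.* Use the iterate of section 4.2, and let $p=\widehat S^{-1}Eb$. We have $\mathcal E(p)\le\max(1,\varepsilon^{-1/2})\|p\|_S$ and $\|p\|_S^2=b^\top E^\top p$. Lemma 4.3 therefore gives
$$
\|p\|_S\lesssim\kappa\beta\max(1,\varepsilon^{-1/2})\,\|b\|.
$$
For any $x$, the function $\psi$ of Lemma 4.2 satisfies $\psi^\top\widehat Sp=x^\top b$. Taking the supremum over unit vectors $x$, we obtain
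$$
\|b-KDp\|\lesssim\kappa\beta\sqrt\Gamma\left(2^{-\beta}+\sqrt{\eta\beta}\right)\|b\|.
$$
Choose $\beta$ to be a sufficiently large multiple of $\log 2\kappa\Gamma$, and then $1/\eta$ to be a sufficiently large multiple of $\Gamma\kappa^2\beta^3$. This gives (4.7) with $\frac14$ in place of $\frac12$.

It remains to make $A(m)$ nonsingular. Round $a$ toward zero to multiples of $2^{-q}$ and multiply it by $1-2^{-q}$, keeping $D$ and $E$ fixed. The matrix $\widehat S$ changes by $O(2^{-q})$. By Lemma 2.1, (4.7) holds for a suitable integer $2\le q=O(\log n\kappa\Gamma)$.

Each $C_k$ now has the form $I+(2^q-1)2^{-2q}W$ with $W$ an integer matrix. It can be singular only if $W$ has the eigenvalue $-2^{2q}/(2^q-1)$. This is impossible, because rational eigenvalues of an integer matrix are integers. □

One iterate serves for the whole range of $\varepsilon$, so it does not help to choose $\gamma$ in that range after seeing the iterate.

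## 5. The saddle point matrix

A different preconditioner might avoid $S$ altogether. Theorem 4.4 does not exclude this, and it gives no bound on the condition number of $\mathcal H$. We now treat $\mathcal H$ directly. The density will be constant, but the velocities will be large, as the implicit scheme permits.

We first show that one implicit step with a large velocity can collect mass at prescribed cells. Write $\mathbf 1_z$ for the unit vector at $z$, and $\mathbf 1_Z$ for the indicator of a set $Z$.

**Lemma 5.1.** *In one grid row, call every second cell active. Divide the active cells into groups of consecutive ones, and choose a target in each group. There is a set $Z$ of cells such that, for $\Lambda\ge2n$,*
$$
\big\|(I+\Lambda\,\partial_1\operatorname{diag}(\mathbf 1_Z))^{-1}-\Pi\big\|_1\lesssim n^2/\Lambda.
$$
*Here $\Pi$ maps every $\mathbf 1_z$ to some $\mathbf 1_{z'}$, and if $z$ is active, then $z'$ is the target of its group.*

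*Proof.* For each group, put in $Z$ all cells from its first to its last active cell, except the target. The maximal segments of $Z$ have even length. Number the cells of one segment $1,\dots,2j$. Then
$$
\mathbf 1_i-\mathbf 1_{2j+1}=\partial_1(\mathbf 1_{i+1}+\mathbf 1_{i+3}+\dots+\mathbf 1_{2j})\quad(i\text{ odd}),
$$
$$
\mathbf 1_i-\mathbf 1_0=-\partial_1(\mathbf 1_1+\mathbf 1_3+\dots+\mathbf 1_{i-1})\quad(i\text{ even}).
$$
So the principal submatrix $T$ of $\partial_1$ on $Z$ is invertible, with $\|T^{-1}\|_1\le n$. The inverse in the statement maps $f$ to $f-\partial_1(T+\Lambda^{-1}I)^{-1}f|_Z$. It is within $O(n^2/\Lambda)$ of the map $\Pi f=f-\partial_1T^{-1}f|_Z$.

The map $\Pi$ fixes the cells outside $Z$. It moves the odd cells of a segment to position $2j+1$ and the even cells to position $0$. Active cells have odd numbers in a segment to the left of their target, and even numbers in a segment to the right. They therefore go to the target. □

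A *row step* applies this lemma in every grid row, with $a_1=\Lambda\mathbf 1_Z$ and $a_2=0$. *Column steps* are defined symmetrically.

**Theorem 5.2.** *Let $K$ be sparse of order $\nu$, with $\|K^{-1}\|\le\kappa$. In $\widetilde O(\nu^{3/2})$ operations one can compute a grid with $n=O(\sqrt\nu\log 2\nu\kappa)$, a velocity $m$, and matrices $D,E$ with $O(\nu)$ nonzeros such that, for $u\equiv1$,*
$$
\|I-KD\mathcal H^{-1}E\|\le\tfrac12.
$$
*The entries of $m$, $D$ and $E$, and the norms of $A(m)^{-1}$, $\mathcal H$ and $\mathcal H^{-1}$, are at most $(2\nu\kappa)^{O(1)}$.*

*Proof.* Take $n$ divisible by 16. Call $z$ active at step $k$ if $z_1+z_2+k$ is even. Then $M$ maps the cells active at one step to those active at the next. For $k\ge2$ use row steps at even $k$ and column steps at odd $k$. We first describe the ideal scheme, in which $C_k^{-1}$ is replaced by the corresponding map $\Pi_k$.

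*Step 1: moving mass.* Divide the grid into $8\times8$ boxes. The *mass* of a box is the sum of the entries in it. In a row step, each group consists of the active cells of a grid row in one or more consecutive boxes. Its target lies in the two central columns of one of those boxes. Column steps are symmetric. Unless stated otherwise, a group involves a single box, and we call that box idle.

If a vector is supported in the central two columns and central four rows of the boxes, then after $M$ and a column step it is supported in the central four columns and central two rows, and conversely. Thus $M$ never moves mass between boxes. After $M$, exactly half the mass of a box lies in even rows, and exactly half lies in even columns.

Use the boxes with indices $(2i,2j)$ as registers. Three steps transfer mass between two registers in the same row:

1. A column step moves the content of the source into the empty box row $2j+1$.
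2. A row step, with one group in each grid row of that box row, moves it next to the destination. To transfer only half, the odd grid rows keep their targets next to the source.
3. A column step merges the contents back into the registers.

Transfers in different rows can be simultaneous. Transfers along columns are symmetric, and idle steps maintain the alternation.

To transfer a fraction with $\beta$ binary digits, move the source to a spare register in its row. Then move half of the spare content $\beta$ times, to the destination if the next digit is 1 and to the source otherwise. Return the remainder to the source. This takes $O(\beta)$ steps.

Let the last two steps be idle. After the first of them, each of the two central rows of a box holds half its mass. After the second, the box holds its mass times a fixed profile, whose four nonzero entries are $\frac18,\frac38,\frac38,\frac18$.

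*Step 2: encoding $K$.* Write $K=K_+-K_-$, with $K_\pm$ the entrywise positive and negative parts, and put
$$
\widehat K=\frac1{2d}\begin{pmatrix}K_+&K_-\\K_-&K_+\end{pmatrix}.
$$
Its column sums are at most $\frac12$. Apply Lemma 3.1 to $\widehat K$, ordering the inputs so that $j^+$ is the left neighbor of $j^-$. Add a column of spare registers.

Let $z_j$ be a central cell of the box between $j^+$ and $j^-$, chosen inactive at step 1. Define
$$
Yx=\sum_jx_j\,\partial_1\mathbf 1_{z_j}.
$$
The vector $M\partial_1\mathbf 1_{z_j}$ has mass $\frac34$ to the left of the column of $z_j$, has mass $-\frac34$ to its right, and vanishes in that column. At step 2 we depart from the rule above and use two groups in each grid row of these three boxes, divided at that column, with targets in $j^+$ and $j^-$. Starting from $Yx$, the inputs then hold $\frac34(x,-x)$, with the support required in Step 1.

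From each input, move to its first relays the proportions of its original mass given by the entries of $\widehat K$. Each proportion is at most half of what remains at that moment, and we round the required fraction to $\beta$ digits. Move the relay contents to the second relays and then to the outputs. Finally merge $j^+$ into $j^-$, so that the remainders cancel up to rounding. All this takes $O(\sqrt\nu\,\beta)$ steps, and the remaining steps are idle.

Up to an error $O(2^{-\beta}\|x\|)$, the final vector is $WKx$. Here column $i$ of $W$ is $3/(8d)$ times the difference of the profiles in outputs $i^+$ and $i^-$. The columns of $W$ are orthogonal and have the same constant norm.

Now return to the actual scheme, with $\Lambda\ge n^3$. We have $\|M\|_1=\|\Pi_k\|_1=1$. By Lemma 5.1, each product of consecutive factors $C_k^{-1}$ and $M$ with $k\ge2$ is within $O(n^3/\Lambda)$ of its ideal counterpart in the 1-norm. In particular, its Euclidean norm is $O(n)$. For $\Phi=C_n^{-1}M\cdots C_2^{-1}M$ we obtain
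$$
\|\Phi Y-WK\|\lesssim\zeta/\kappa,\qquad\text{where }\ \zeta=\kappa\,(2^{-\beta}+n^4/\Lambda).\tag{5.1}
$$

At step 1, put $a_1^1=\Lambda$ at the cells $z_j$ and let the velocity vanish otherwise. Then
$$
C_1^{-1}=I-\Lambda\sum_j(\partial_1\mathbf 1_{z_j})\mathbf 1_{z_j}^\top.\tag{5.2}
$$

*Step 3: reading the solution.* Let $Eb$ equal $h^2Wb$ on the last time level of the first block, and zero elsewhere. The first two components $(y,v)$ of $\mathcal H^{-1}Eb$ minimize
$$
\|y^n-Wb\|^2+\alpha h\|v\|^2\qquad\text{subject to}\qquad Ay+Gv=0.\tag{5.3}
$$
Let $D$ extract the vector $x(v)$ with entries $\Lambda\,(G_1v^1)(z_j)$. By (5.2) and the bounds on the products, every feasible pair satisfies
$$
y^n=\Phi Yx(v)+O(n^2\|v\|).\tag{5.4}
$$

We can achieve $x(v)=K^{-1}b$ with $\|v\|\le2\kappa\|b\|/\Lambda$, by using only the entries $v_1^1(z_j+e_1)$. By (5.1) and (5.4), the minimum in (5.3) is therefore $O(\zeta^2\|b\|^2)$. The minimizer satisfies $\|y^n-Wb\|\lesssim\zeta\|b\|$ and $\|v\|\lesssim\sqrt n\,\zeta\|b\|$.

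For its vector $x=x(v)$, use (5.1) and (5.4) again, together with $\|x\|\le\kappa(\|Kx-b\|+\|b\|)$. This gives
$$
\|Kx-b\|\lesssim n^{5/2}\zeta\,\|b\|+\zeta\,\|Kx-b\|.
$$
Choose $\beta$ to be a sufficiently large multiple of $\log 2\nu\kappa$, take $n=O(\sqrt\nu\,\beta)$, and let $\Lambda$ be a sufficiently large multiple of $\kappa n^7$. Then $\|Kx-b\|\le\frac12\|b\|$.

The blocks of $A^{-1}$ are the products bounded above, possibly multiplied by $C_1^{-1}$, so $\|A^{-1}\|$ is polynomially bounded. Eliminating the first and third components in (2.1) uses only $A^{-1}$ and $A^{-\top}$, and leaves the reduced Hessian
$$
\xi I+G^\top A^{-\top}Q^\top QA^{-1}G\succeq\xi I.
$$
Hence $\|\mathcal H^{-1}\|$ is polynomially bounded. The other bounds are immediate. □

The right-hand sides used in this proof correspond to changes of the target image alone.

## 6. Consequences for solvers

For $t>0$, let $\theta_G(t)$ be the infimum of the $\theta\ge1$ for which grid matrices with $\|K^{-1}\|\le\ell^t$ have a solver of cost $O(\ell^{3\theta})$. Let $\theta_S(t)$ be the corresponding infimum, for cost $O(N^\theta)$, over the Schur complements with
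$$
\varepsilon=1,\qquad|m_j|\le3,\qquad A(m)\text{ nonsingular},\qquad n^{-2t}\le u\le1.
$$

**Corollary 6.1.** *For every $t>0$,*
$$
\theta_G(t)\le\theta_S(t)\le1+t/3.
$$
*Moreover, $\sup_t\theta_S(t)=\sup_t\theta_G(t)$.*

*Proof.* Apply Theorem 4.4 with $\Gamma=1$ and $\kappa=\ell^t$. Some $n=\widetilde O(\ell)$ is large enough that $1/\eta\le n^{2t}$. By Lemma 2.1, $O(\log n)$ calls to a solver approximate $\widehat S^{-1}Eb$ so well that applying $D$ gives relative residual at most $\frac34$ for $Kx=b$. A fixed number of residual corrections gives a solver for $K$. This proves the first inequality, and the second is Lemma 2.1.

Conversely, $\widehat S$ has a periodic stencil of radius 2. Folding the two periodic directions gives an ordinary stencil of radius 4. After scaling, $\widehat S$ is thus a grid matrix of side $n$, and its inverse is polynomially bounded by Lemma 2.1. The two suprema therefore agree. □

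The exponent $1+t/3$ is also the one that conjugate gradients on the normal equations gives for grid matrices. Any improvement on the exponent of the elementary method of Lemma 2.1 would thus improve on conjugate gradients for all stencil systems of the corresponding conditioning. For example, an exponent below $4/3$ for densities between $h^2$ and $1$ would give an exponent below $4/3$ for all grid matrices with $\|K^{-1}\|\le\ell$.

**Corollary 6.2.** *Let $\theta\ge1$. Suppose that, for every fixed $c$, one of the following classes has a solver of cost $O(N^\theta)$:*

*(a) the Schur complements with $|m_j|\le3$, $A(m)$ nonsingular and $n^{-c}\le u\le1$, where the solver may choose $\gamma\in[n^{-c_0},n^{c_0}]$ as a function of the iterate, with $c_0$ independent of $c$;*

*(b) the matrices $\mathcal H$ with $u\equiv1$ for which $|m_j|$, $\|A(m)^{-1}\|$ and the condition number are at most $n^c$.*

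*Then every sparse system of order $\nu$ with $\|K^{-1}\|\le\nu^{O(1)}$ can be solved to any inverse polynomial relative residual in $\widetilde O(\nu^{3\theta/2})$ operations. In particular, $\theta<4/3$ gives a subquadratic algorithm.*

*Proof.* In case (a), apply Lemma 3.2 and then Theorem 4.4, with $\Gamma$ a power of $\nu$ large enough to cover the allowed values of $\gamma$. In case (b), apply Theorem 5.2. In both cases $N=\widetilde O(\nu^{3/2})$, and all norms and condition numbers are polynomially bounded. Residual correction, as in Corollary 6.1, needs $O(\log^2\nu)$ calls to the solver. □

The rule for $\gamma$ in [3, (5.18)] gives a value between fixed powers of $n$ when $u\le1$ and $m$ is bounded, so it is covered by (a).

For comparison, [3, Table 6.1] reports averages of 9.8, 18.2 and 35.3 inner iterations at tolerance $10^{-6}$ for $n=8,16,32$. This is consistent with a cost of $N^{4/3}$ per solve. Our results do not explain those measurements, which come from different iterates. They show what it would take to guarantee a smaller exponent at all iterates of class (a).

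## 7. Conclusions

We have examined how far the solution method of [3] can be improved in the worst case. With bounded Courant numbers, balanced perturbation and polynomial contrast, its Schur complement has the same complexity exponent as general polynomially conditioned stencil systems in three dimensions. Unless such general sparse systems can be solved in subquadratic time, no choice of $\gamma$ in a fixed polynomial range admits an inner solver with exponent below $4/3$. Under the same hypothesis, no method for the saddle point matrix attains such an exponent when polynomially large velocities are allowed.

The hard iterates vary on the scale of the grid, and we do not claim that a Gauss–Newton iteration started from smooth images reaches them. In the first construction $A(m)$ may be very ill-conditioned, and in the second the Courant numbers are large. The results leave room for scalable solvers that use smoothness, feasibility or moderate contrast. They show that, under the hypothesis above, a proof of scalability needs some assumption on the iterate beyond those of Corollary 6.2.
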